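# Global identifiability of linear dynamic networks with shared excitation: an exact test and a cycle rank law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network model set is globally identifiable if all of its models, rather than almost all, can be distinguished from data. We study how much excitation this requires when one signal may be fed to several nodes through known constant gains. All nodes are measured, the topology is given, the modules are unknown and of unrestricted order, and the noise model is unstructured. For generic identifiability the required number of signals is the largest in-degree $\Delta$. For global identifiability we show that it is governed by the cycle rank $\mathrm{cr}$ of the graph of direct feedthrough terms, which is the depth to which its loops are nested. Suppose that the feedthrough terms obey a fixed bound larger than one and a fixed well-posedness margin. Then, for every topology on $L$ nodes, $\Delta(\mathrm{cr}+1)$ signals suffice and a constant times $\mathrm{cr}/\log^2L$ are necessary. For bidirectional graphs without these bounds, the number lies between $\mathrm{cr}+1$ and $\Delta(\mathrm{cr}+1)$. Under corresponding bounds on the frequency responses, the cycle rank of the full topology governs continuous recovery of the modules, even for strictly proper modules and arbitrary stable excitation filters. We also give a necessary and sufficient polynomial-time test of global identifiability for any given matrix of constant gains.

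## 1 Introduction

A dynamic network describes a collection of signals that influence each other through linear modules. Before the modules are estimated, it should be established that the experiment can tell different networks apart. For a given topology this raises two questions:

- (a) Does a given excitation distinguish all models in the model set?
- (b) How many excitation signals are needed to do so?

Weerts, Van den Hof and Dankers (2018) formalized question (a) as *global network identifiability*, building on Gonçalves and Warnick (2008). They argued that the property should hold at every model, since the true network is unknown. Their characterization consists of a count of the unknown entries in each row and a rank condition that must hold for all parameter values. The rank condition is not a finite test. Their first example shows that it is also delicate: one signal enters two nodes, and the model set is identifiable at one network but not at another.

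Much of the later work treats *generic* identifiability, which ignores an exceptional set of models. This gives path conditions (Hendrickx, Gevers and Bazanella, 2019) and allocation algorithms (Cheng, Shi and Van den Hof, 2022). In that literature "global" may also be used as the opposite of "local" (Hansson, 2026). Here it always refers to all models in the set.

The closest result on question (a) is due to van Waarde, Tesi and Camlibel (2020). They give a polynomial-time graph test of identifiability at all models. After transposition, it concerns signals that each enter a single node, and modules that are all known to be nonzero. For question (b), Hayden, Chang, Gonçalves and Tomlin (2014) observed that perturbing several nodes at once can greatly reduce the number of experiments. Their rank condition depends on the unknown network, and their designs are assessed by simulation.

In this paper both questions are addressed for signals that are shared between nodes through known constant gains. We assume that all nodes are measured, that no nonzero module is known, and that the noise model is unstructured.

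The main result concerns question (b). Generically, the row count is the only constraint, so the number of signals needed is the largest in-degree $\Delta$. Globally, the number is determined by the *cycle rank* of the graph of direct feedthrough terms, a measure of nested feedback introduced by Eggan (1963). For uniformly bounded and uniformly well-posed feedthrough terms, with a bound larger than one, this holds for every directed topology up to a factor $O(\Delta\log^2L)$. For bidirectional graphs with unbounded feedthrough it holds up to a factor $\Delta$. In the latter case a square grid needs four signals generically and $\Theta(\sqrt L)$ globally. A bounded-degree expander needs $\Theta(L)$.

Sections 2 and 3 define the setting. Question (a) is answered in Section 4 and question (b) in Section 5. Examples follow in Section 6, and dynamic excitation filters are discussed in Section 7. Proofs are collected in the Appendix.

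## 2 Dynamic network setting

We use the model of Weerts et al. (2018),
$$w=G(q)w+R(q)r+H(q)e,$$
with $L\ge2$ measured node signals $w$ and $K$ known excitation signals $r$. The white noise $e$ has dimension $p\le L$ and covariance $\Lambda>0$. All transfer functions are real rational, and "stable" includes "proper". We write $G^\infty=\lim_{z\to\infty}G(z)$. Every model satisfies the following conditions:

- $G$ has zero diagonal, and $G$ and $(I-G)^{-1}$ are stable.
- All principal minors of $I-G^\infty$ are nonzero (well-posedness).
- $H$ is stable, has a stable left inverse, and has a monic upper $p\times p$ block.

The data determine
$$T=(I-G)^{-1}R,\qquad \Phi=(I-G)^{-1}H\Lambda H^*(I-G)^{-*}.$$

The topology is a directed graph $\mathcal D=(V,E)$ without self-loops, with $V=\{1,\dots,L\}$ and $E\neq\emptyset$. An edge $j\to i$ permits a module $G_{ij}$. We write $P_i=\{j: j\to i\}$ and $\Delta=\max_i|P_i|$. A graph is *bidirectional* if it contains the reverse of each of its edges. A *component* always means a strongly connected component.

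Vectors $x$ and $y$ are row vectors, and $\mathbf 1_j$ is the $j$-th unit row vector. The symbols $R_j$ and $R_S$ denote the rows of $R$ indexed by $j$ and by $S$. The logarithm $\log$ has base two.

## 3 Network model set and identifiability

**Definition 1 (model set).** Fix $\mathcal D$, $p$, a known $R$, and subsets $E_0,E_*\subseteq E$. The model set $\mathcal M$ consists of all models of Section 2 such that

- $G$ is zero outside $E$;
- the modules outside $E_0$ are strictly proper;
- the modules in $E_*$ are not identically zero.

No further restriction is placed on $H$, on $\Lambda$, or on the orders. We call $\mathcal D_0=(V,E_0)$ the *feedthrough graph*.

**Definition 2 (Weerts et al., 2018).** A model set is *globally identifiable* if distinct models in it have distinct pairs $(T,\Phi)$.

An unstructured noise model gives no information about $G$.

**Lemma 1.** *Consider $\mathcal M$, or a subset obtained by restricting $G$ only. It is globally identifiable if and only if $G\mapsto T$ is injective.*

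For two networks with the same $R$ we will repeatedly use
$$(I-G')(T'-T)=(G'-G)T. \tag{1}$$
In particular, $T'=T$ if and only if every row $x$ of $G'-G$ satisfies $xT=0$.

## 4 Conditions for verifying global identifiability

Let $R$ be constant. Call $S\subseteq V$ *balanced* if every row of $R_S$ lies in the span of the other rows of $R_S$. Equivalently, $S$ is the support of a real vector $y$ with $yR=0$. The empty set is balanced, and so is any union of balanced sets.

The excitations on a balanced set can cancel. The next definition describes when the network can produce that cancellation.

**Definition 3 (obstruction).** A set $S$ is *layered* for node $i$ if there is a chain $\emptyset=S_{-1}\subseteq S_0\subseteq\dots\subseteq S_m=S$ such that, for $0\le t\le m$:

1. $S_t$ is balanced;
2. every node of $S_t$ has an $E_0$-path inside $S_t$, possibly of length zero, to a node that belongs to $P_i$ or has an edge of $E$ into $S_{t-1}$.

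A nonempty layered set is an *obstruction* for $i$ if in addition:

3. whenever a node outside $S\cup P_i$ has exactly one edge into $S$, that edge is not in $E_*$.

**Theorem 1.** *Let $R$ be constant. Then $\mathcal M$ is globally identifiable if and only if no node has an obstruction. This can be decided with polynomially many rank and reachability computations, and hence in polynomial time if $R$ has rational entries.*

The theorem covers strictly proper modules, feedthrough without algebraic loops, and algebraic loops. When $E_*=\emptyset$, it is enough to consider chains with one layer, since the first nonempty layer of an obstruction is itself an obstruction.

**Remark 1.** Take $E_0=E_*=E$, and let the columns of $R$ be unit vectors. Apart from our stability requirements, this is the transposed setting of van Waarde et al. (2020). Condition 3 corresponds to the forcing step of their graph simplification process. Balanced sets extend the test to shared signals, and layers extend it to prescribed strict properness.

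## 5 The number of excitation signals

From now on $E_*=\emptyset$. Any module may then vanish, as in Theorem 2 of Weerts et al. (2018).

At any fixed model, almost every constant $R$ with $\Delta$ columns gives identifiability. Indeed, any $\Delta$ rows of $(I-G^\infty)^{-1}R$ are then independent. A fixed Vandermonde matrix $R$ has this property at $G^\infty=0$, and therefore at almost every $G^\infty$. We now ask for one $R$ that works at all models.

### 5.1 The cycle rank law

**Definition 4 (cycle rank).** In one *round*, at most one node is deleted from each component of a graph. The cycle rank $\mathrm{cr}(\mathcal D)$ is the least number of rounds that makes $\mathcal D$ acyclic.

This is equivalent to the recursive definition of Eggan (1963). For a bidirectional graph, $\mathrm{cr}+1$ is the tree-depth of the underlying undirected graph (Nešetřil and Ossona de Mendez, 2006).

For $1<\gamma<\infty$, let $\mathcal A_\gamma(\mathcal D)$ be the compact set of complex matrices $A$ such that

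- $A$ is zero outside the edges of $\mathcal D$, and $|A_{ij}|\le\gamma$;
- every principal minor of $I-A$ has modulus at least $1/\gamma$.

For $\gamma=\infty$ we require only the zero pattern and nonzero principal minors. Let $\mathcal M_\gamma$ consist of the models in $\mathcal M$ with $G^\infty\in\mathcal A_\gamma(\mathcal D_0)$. These sets increase to $\mathcal M_\infty=\mathcal M$.

Let $K_\gamma$ be the least number of columns of a constant $R$ for which $\mathcal M_\gamma$ is globally identifiable. Put
$$c_\gamma=\frac19\Big(1-\frac1\gamma\Big)\Big(\frac{\sqrt\gamma-1}{\sqrt\gamma+1}\Big)^2 .$$

**Theorem 2.** *For every topology $\mathcal D$ and feedthrough graph $\mathcal D_0$, the following statements hold.*

*(a) For $1<\gamma<\infty$,*
$$\max\Big\{\Delta,\ c_\gamma\frac{\mathrm{cr}(\mathcal D_0)}{\log^2L}\Big\}\ \le\ K_\gamma\ \le\ \Delta\big(\mathrm{cr}(\mathcal D_0)+1\big).$$

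*(b) $K_\infty\ge\max\{\Delta,\mathrm{cr}(\mathcal D_0)+1\}$. If $\mathcal D_0$ is bidirectional, then also $K_\infty\le\Delta(\mathrm{cr}(\mathcal D_0)+1)$.*

*(c) Suppose that a proper filter $R(z)$ with $K$ columns and McMillan degree $\nu$ makes $\mathcal M_\gamma$ globally identifiable. Then the lower bounds in (a) and (b) that involve the cycle rank hold for $K+\nu$.*

The theorem rests on two statements about constant matrices. The first gives the design, which uses $\Delta$ signals for each round of deletions.

**Proposition 1 (design).** *Let $\mathcal D$ be any graph without self-loops, and let $\Delta\ge1$ be any integer. Assume that $1<\gamma<\infty$, or that $\gamma=\infty$ and $\mathcal D$ is bidirectional. Then there is a real $R$ with $\Delta(\mathrm{cr}(\mathcal D)+1)$ columns such that*
$$x(I-A)^{-1}R\ne0$$
*for all $A\in\mathcal A_\gamma(\mathcal D)$ and all complex $x\neq0$ with at most $\Delta$ nonzero entries.*

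The second shows that with too few signals, however they are distributed, some network in the set leaves a node completely unexcited.

**Proposition 2 (silent node).** *Let $\mathcal D$ have at least one edge, and let $R\in\mathbb R^{L\times K}$. Assume that either*

*(i) $\gamma=\infty$ and $K\le\mathrm{cr}(\mathcal D)$, or*

*(ii) $1<\gamma<\infty$ and $K<c_\gamma\,\mathrm{cr}(\mathcal D)/\log^2L$.*

*Then there are a node $a$ with an outgoing edge in $\mathcal D$ and a real $A\in\mathcal A_\gamma(\mathcal D)$, supported on a tree directed towards $a$, such that*
$$\mathbf 1_a(I-A)^{-1}R=0.$$

The network $A$ contains no loop. Loops in the topology matter because they allow trees with conflicting directions, and a single design has to handle all of these trees.

### 5.2 Continuous recovery

If all modules are strictly proper, then $\mathrm{cr}(\mathcal D_0)=0$ and $\Delta$ signals give uniqueness. In practice $T$ is only known approximately, so we also want $G$ to depend continuously on $T$. That requirement is governed by the cycle rank of the full topology.

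Let $\mathcal N_\gamma$ be the set of matrices $G$ occurring in $\mathcal M$ for which $G(e^{i\omega})\in\mathcal A_\gamma(\mathcal D)$ at all frequencies. We write $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm.

**Theorem 3.** *Let $1<\gamma<\infty$.*

*(a) There are a constant $R$ with $\Delta(\mathrm{cr}(\mathcal D)+1)$ columns and a constant $C$ such that*
$$\|G-G'\|_\infty\le C\,\|T-T'\|_\infty\qquad\text{for all }G,G'\in\mathcal N_\gamma .$$

*(b) Let $R(z)$ be a stable filter of any order with $K<c_\gamma\,\mathrm{cr}(\mathcal D)/\log^2L$ columns. Then there are strictly proper $G,G_n\in\mathcal N_\gamma$ such that $\|T_n-T\|_\infty\to0$, while $\|G_n-G\|_\infty$ is a positive constant. Their noise models can be chosen to give the same $\Phi$.*

**Remark 2.** These results count signals. The constant $C$ depends on $\mathcal D$ and $\gamma$. For graphs that are not bidirectional, the design may use gains of very different sizes.

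## 6 Illustrative examples

**Example 1 (three nodes).** Example 1 of Weerts et al. (2018) has the complete topology on three nodes, and the rows of $R$ are $(1,0)$, $(0,1)$ and $(1,0)$. The set $\{1,3\}$ is balanced and contained in $P_2$, so it is an obstruction for node 2.

The cycle rank is 2. By Theorem 2(b), no other choice of constant gains for two signals can remove the problem when feedthrough is unrestricted. If the modules are strictly proper, the rows $(1,1)$, $(1,2)$, $(1,3)$ do remove it.

**Example 2 (bidirectional networks).** Let $E_0=E$. Theorem 2(b) and standard values of the tree-depth give the following numbers of signals.

| Topology | Generic identifiability | Global identifiability |
|---|---|---|
| chain | $2$ | $\Theta(\log L)$ |
| square grid | $4$ | $\Theta(\sqrt L)$ |
| 3-regular expander | $3$ | $\Theta(L)$ |

For the chain with $L=2^h-1$ nodes, the design uses $2h$ signals $r_{t,1},r_{t,2}$ with $0\le t<h$. Node $j$ receives $r_{t,1}+j\,r_{t,2}$, where $2^t$ is the largest power of two dividing $j$. No constant design with fewer than $h$ signals exists.

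**Example 3 (cascade).** For $1\to2\to\dots\to L$ with $E_0=E$, we have $K_\gamma=1$ for every finite $\gamma$.

For $\gamma=\infty$, Theorem 1 requires that no nonempty interval in $\{1,\dots,L-1\}$ is balanced. An interval of $n$ nodes therefore contains a row whose deletion lowers the rank. This deletion leaves an interval of at least $\lfloor n/2\rfloor$ nodes, so $K_\infty\ge\log L$. The upper bound in Theorem 2(b) therefore does not extend to all directed graphs.

## 7 Discussion on excitation filters

Theorem 2(c) counts filter states, and Theorem 3(b) requires continuity. Some qualification of this kind is necessary, because long filters can exploit stability to obtain uniqueness with few signals.

**Proposition 3.** *Let $Q_i$ consist of $P_i$ and all out-neighbours of nodes in $P_i$. There is a finite impulse response filter $R$ with $L$ taps and $\max_i|Q_i|$ columns that makes $\mathcal M$ globally identifiable.*

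On a large grid this uses a bounded number of signals. By Theorem 3(b), the resulting inverse map is discontinuous.

The restriction to constant gains in Theorem 1 also has a reason. Call a scalar transfer function a *unit* if both it and its inverse are stable.

**Proposition 4.** *Let $n_1\neq0$, $n_2$, $d_1$ and $d_2$ be stable. Consider the cascade $1\to\dots\to6$ with $E_0=E$, and define $R(z)$ by*
$$yR=\big(y_5-y_2,\ \ y_4-d_1y_5-n_1y_1,\ \ y_3-d_2y_5-n_2y_1\big).$$
*Then $\mathcal M$ fails to be globally identifiable if and only if there is a stable $c$ for which $d_1+n_1c$ and $d_2+n_2c$ are units.*

For coprime factors, this condition says that one controller stabilizes the three plants $0$, $n_1/d_1$ and $n_2/d_2$. Simultaneous stabilization of three plants reduces to this form (Vidyasagar and Viswanadham, 1982). That problem has no criterion consisting of finitely many arithmetic operations and sign tests on the coefficients (Blondel and Gevers, 1993). Any extension of Theorem 1 to filters would have to solve it, already for six nodes.

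## 8 Conclusions

We have studied fully measured networks with unknown modules, unstructured noise and known constant excitation gains. In this setting global identifiability can be verified in polynomial time. Under the stated gain and well-posedness bounds, the number of signals required is given by the cycle rank up to a factor $O(\Delta\log^2L)$. The feedthrough graph determines this number for uniqueness, and the full topology determines it for continuous recovery.

It remains open whether the logarithmic factors can be removed. The order of $K_\infty$ for general directed graphs is also not determined here.

## Appendix

### A Proof of Lemma 1

Suppose that $T$ determines $G$. Then $\Phi$ determines $H\Lambda H^*$. Uniqueness of the spectral factorization gives $H$ and $\Lambda$ (Weerts et al., 2018, Lemma 1).

Conversely, suppose that $G\neq G'$ give the same $T$. If $p=0$ we are done. Otherwise choose $F\in\mathbb R^{L\times p}$ such that the upper $p\times p$ blocks $N$ of $(I-G^\infty)F$ and $N'$ of $(I-G'^\infty)F$ are invertible. Almost every $F$ has this property. Put
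$$H=(I-G)FN^{-1},\qquad \Lambda=NN^T,$$
and define $H'$ and $\Lambda'$ in the same way. The upper block of $H$ is monic, and $N(F^TF)^{-1}F^T(I-G)^{-1}$ is a stable left inverse. Both models have $\Phi=FF^T$. ∎

### B Proof of Theorem 1

**Loss of identifiability gives an obstruction.** Let $G\ne G'$ give the same $T$, and let row $i$ of $G'-G$ be $x\neq0$. It is supported on $P_i$. Expand
$$y=x(I-G)^{-1}=\sum_{t\ge0}y^{(t)}z^{-t}.$$
By (1), $y^{(t)}R=0$ for every $t$. Moreover,
$$y_j=\sum_{k:\,j\to k}y_kG_{kj}\qquad(j\notin P_i). \tag{2}$$

Let $S_t$ be the union of the supports of $y^{(0)},\dots,y^{(t)}$. These sets are balanced, and they increase to the nonempty support $S$ of $y$.

Let $Z\subseteq S_t$ be the set of nodes that violate condition 2. A node of $Z$ is not in $P_i$ and has no edge into $S_{t-1}$. All of its $E_0$-edges into $S_t$ end in $Z$. Comparing coefficients in (2) therefore gives
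$$y_Z^{(s)}=0\quad(s<t),\qquad y_Z^{(t)}(I-G^\infty_{ZZ})=0 .$$
Well-posedness implies $y_Z^{(t)}=0$. Since $Z\subseteq S_t$, it follows that $Z=\emptyset$.

Finally, suppose that $j\notin S\cup P_i$ has exactly one edge $j\to k$ into $S$. Then (2) gives $G_{kj}=0$, so condition 3 holds.

**An obstruction gives loss of identifiability.** Choose real vectors $y^{(t)}$ with support $S_t$ and $y^{(t)}R=0$. Put $y=\sum_{t=0}^m(\delta/z)^ty^{(t)}$. For small $\delta>0$ and $j\in S_t\setminus S_{t-1}$, the entry $y_j$ is $z^{-t}$ times a unit.

To each such $j\notin P_i$ we assign a successor $s(j)$. If $j$ has an edge into $S_{t-1}$, we follow that edge. Otherwise we follow the first edge of a shortest path as in condition 2. Each step either lowers the layer, or keeps the layer and shortens the path. The chosen edges therefore form an acyclic graph.

Put $G_{s(j),j}=y_j/y_{s(j)}$, and set all other modules to zero. These modules are stable, and they are strictly proper when the edge leads to a lower layer. By acyclicity, the network is well-posed and $(I-G)^{-1}$ is stable. Equation (2) holds.

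It remains to make the modules in $E_*$ nonzero. For each $j$, choose a stable strictly proper column $g_j$, supported on the out-neighbours of $j$, with two properties:

- $g_j$ is nonzero on every edge of $E_*$ leaving $j$, except possibly on $j\to s(j)$;
- $yg_j=0$ if $j\notin P_i$.

Such a column exists. The second property is void if $j\in P_i$ or if $j$ has no edge into $S$. If $j$ has at least two edges into $S$, the equation $yg_j=0$ has a rational solution with all permitted entries nonzero. Multiplication by a scalar transfer function makes it stable and strictly proper. If $j\notin P_i$ has exactly one edge into $S$, that edge is either $j\to s(j)$ or, by condition 3, outside $E_*$. Its entry may then be zero.

Add $\epsilon g_j$ to column $j$ of $G$, for every $j$. For small $\epsilon>0$ the result belongs to $\mathcal M$ and still satisfies (2).

Now $x=y(I-G)$ is stable, nonzero and supported on $P_i$, and $xT=yR=0$. For small $\eta>0$, the matrix $G'=G+\eta z^{-1}\mathbf 1_i^Tx$ also belongs to $\mathcal M$. By (1) it has the same $T$.

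**The algorithm.** Fix $i$ and $U\subseteq V$. We first compute the largest layered subset of $U$. Start with $S_{-1}=\emptyset$. Given $S_{t-1}$, obtain $S_t$ from $U$ by repeatedly deleting a node if

- its row of $R$ is not in the span of the other remaining rows, or
- it has no path as in condition 2 inside the remaining set.

No node is deleted that belongs to a subset of $U$ satisfying conditions 1 and 2 relative to $S_{t-1}$. By induction, the sets $S_t$ increase and contain the corresponding layers of every admissible chain in $U$. They stabilize within $L+1$ steps at the largest layered subset.

Now start with $U=V$, and replace $U$ by its largest layered subset. If an edge $j\to k$ violates condition 3 for $U$, delete $k$ and repeat. No obstruction inside $U$ can contain this $k$. After at most $L$ deletions, $U$ is empty or an obstruction, and it contains every obstruction for $i$. Running this procedure for all $i$ decides identifiability. ∎

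### C Proof of Proposition 1

The components of an acyclic graph are single nodes, so $\mathrm{cr}(\mathcal D)+1$ rounds can delete all nodes. We prove by induction on $h$ that $\Delta h$ columns suffice for any graph that can be emptied in $h$ rounds. The case $h=0$ is vacuous.

Let $X$ be the set deleted in the first round, and put $W=V\setminus X$. Let $R'$ be a design with $\Delta(h-1)$ columns for the induced graph $\mathcal D[W]$. Let $F$ be a $|X|\times\Delta$ Vandermonde matrix with distinct nodes, so that any $\Delta$ or fewer of its rows are independent. With the rows ordered as $X,W$, put
$$R^\circ=\begin{bmatrix}F&0\\0&R'\end{bmatrix}.$$

**No coupling between components.** Suppose first that $A\in\mathcal A_\gamma(\mathcal D)$ is block diagonal with respect to the components of $\mathcal D$. Let $x$ have at most $\Delta$ nonzero entries, put $y=x(I-A)^{-1}$, and assume $yR^\circ=0$.

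The vector $y$ is supported on at most $\Delta$ components, and each component contains at most one node of $X$. Hence $y_XF=0$ implies $y_X=0$. It follows that
$$y_W(I-A_{WW})=x_W,\qquad y_WR'=0 .$$
Since $A_{WW}\in\mathcal A_\gamma(\mathcal D[W])$, the induction hypothesis gives $x_W=0$. Thus $y=0$ and $x=0$.

A bidirectional graph has no edges between components, and its induced subgraphs are bidirectional. This completes the proof for $\gamma=\infty$.

**The general case with $\gamma<\infty$.** Number the components so that every edge between two of them runs from a higher number to a lower one. Let $n(j)$ be the number of the component of $j$, and put $\Sigma=\mathrm{diag}(\delta^{n(j)})$.

As $\delta\to0$, the matrix $\Sigma^{-1}A\Sigma$ converges to the block diagonal part $A^\circ$ of $A$, uniformly on $\mathcal A_\gamma(\mathcal D)$. By block triangularity, $I-A^\circ$ and $I-A$ have the same principal minors. So $A^\circ\in\mathcal A_\gamma(\mathcal D)$.

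By the first case and compactness, $\|x(I-A^\circ)^{-1}R^\circ\|$ has a positive lower bound over all $A$ and all unit vectors $x$ with at most $\Delta$ nonzero entries. The inverses $(I-A^\circ)^{-1}$ are uniformly bounded. For sufficiently small $\delta$, a positive lower bound therefore also holds with $\Sigma^{-1}A\Sigma$ in place of $A^\circ$. Finally,
$$x(I-A)^{-1}\Sigma R^\circ=(x\Sigma)(I-\Sigma^{-1}A\Sigma)^{-1}R^\circ,$$
and $x\Sigma$ has the same support as $x$. Hence $R=\Sigma R^\circ$ has the required property. ∎

### D Proof of Proposition 2

It suffices to find the following objects:

- a tree in $\mathcal D$ on a node set $S$, directed towards a node $a$ that has an outgoing edge in $\mathcal D$, with successor map $s:S\setminus\{a\}\to S$;
- a real vector $y$ supported in $S$, nonzero at $a$ and at every successor, such that
$$yR=0,\qquad |y_j|\le\gamma\,|y_{s(j)}|\quad(j\in S\setminus\{a\}). \tag{3}$$

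Indeed, put $A_{s(j),j}=y_j/y_{s(j)}$ and let all other entries be zero. Every principal minor of $I-A$ equals one, so $A\in\mathcal A_\gamma(\mathcal D)$. Also $y(I-A)=y_a\mathbf 1_a$, which gives $\mathbf 1_a(I-A)^{-1}R=0$.

Write $\mathrm{cr}(U)$ for the cycle rank of $\mathcal D[U]$. By Definition 4, it equals the largest cycle rank of a component of $\mathcal D[U]$. Furthermore $\mathrm{cr}(U)\le|X|+\mathrm{cr}(U\setminus X)$ for $X\subseteq U$.

**Case (i).** Let $V'$ be the set of nodes that have an outgoing edge. Any nonempty, balanced and strongly connected $S\subseteq V'$ provides the required tree and vector. Suppose that there is no such set. We show by induction on $|U|$ that
$$\operatorname{rank}R_U\ge\mathrm{cr}(U)+1\qquad(\emptyset\ne U\subseteq V').$$

A single node is not balanced, so its row is nonzero. If $U$ is not strongly connected, we pass to a component of largest cycle rank. Otherwise $U$ is not balanced, and some $v\in U$ satisfies
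$$\operatorname{rank}R_U=1+\operatorname{rank}R_{U\setminus\{v\}}\ge2+\mathrm{cr}(U\setminus\{v\})\ge1+\mathrm{cr}(U).$$
Since $\mathrm{cr}(V')=\mathrm{cr}(\mathcal D)$, this contradicts $K\le\mathrm{cr}(\mathcal D)$. The argument is a linear version of the one for centered colourings (Nešetřil and Ossona de Mendez, 2006).

**Case (ii).** Put
$$\epsilon=\frac{\sqrt\gamma-1}{\sqrt\gamma+1},\qquad \lambda=\frac{2\ln(4L)}{\epsilon^2},\qquad \tau=\frac{1-1/\gamma}{2\lambda},\qquad m=\lfloor K/\tau\rfloor .$$
For $L\ge2$ we have $4\ln(4L)\le9\log L$, so $\tau\ge c_\gamma/\log L$. The hypothesis gives $m\log L<\mathrm{cr}(\mathcal D)$.

*Step 1: a set that cannot be split by $m$ nodes.* There is a set $U$ with $|U|\ge2$ that has the following property. For every $X\subseteq U$ with $|X|\le m$, the graph $\mathcal D[U\setminus X]$ has a component with more than $|U|/2$ nodes.

If there were no such set, induction on $|U|$ would give $\mathrm{cr}(U)\le m\log|U|$ for every nonempty $U$. This is clear for $|U|=1$, and the induction step is $\mathrm{cr}(U)\le m+m\log(|U|/2)$. Taking $U=V$ gives a contradiction. This relation between cycle rank and separators is standard (Gruber, 2012).

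*Step 2: a tree whose inner nodes have small leverage.* For $S\subseteq V$, let $\Pi^S$ be the orthogonal projector in $\mathbb R^S$ onto the column space of $R_S$. Its diagonal entries, the leverage scores, are
$$\Pi^S_{jj}=\max_{f:\,R_Sf\neq0}\frac{(R_jf)^2}{\|R_Sf\|^2},$$
with value zero if $R_S=0$. Call $j\in S$ *heavy in $S$* if $\Pi^S_{jj}>\tau$. The trace of $\Pi^S$ is at most $K$, so at most $m$ nodes are heavy. By the displayed formula, a heavy node remains heavy in every subset that contains it.

We now follow the large component, as in the haven arguments of Johnson, Robertson, Seymour and Thomas (2001). Start with $S_0=U$. Given $S_t\subseteq U$, define:

- $X_t$, the set of heavy nodes of $S_t$;
- $C_t$, the component of $\mathcal D[U\setminus X_t]$ with more than $|U|/2$ nodes;
- $W_t$, the set of nodes that have a path to $C_t$ in $\mathcal D[U\setminus X_t]$;
- $B_t$, the set of nodes of $U\setminus W_t$ that have an edge into $W_t$.

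Then $B_t\subseteq X_t$. Put $S_{t+1}=W_t\cup B_t$.

We claim that the sets $S_t$ decrease. Clearly $S_1\subseteq S_0$. Suppose $S_{t+1}\subseteq S_t$. The nodes of $B_t$ remain heavy, so $B_t\subseteq X_{t+1}$. The sets $C_{t+1}$ and $C_t$ intersect, because each contains more than half of $U$. Hence every node of $W_{t+1}$ has a path in $U\setminus X_{t+1}$ to a node of $W_t$. This path avoids $B_t$, so it cannot enter $W_t$ from outside. Thus $W_{t+1}\subseteq W_t$. Also $B_{t+1}\subseteq X_{t+1}\subseteq S_{t+1}$, and therefore $S_{t+2}\subseteq S_{t+1}$.

Choose $t$ with $S_{t+1}=S_t$, drop the index, and write $\Pi=\Pi^S$. We have
$$S=W\cup B,\qquad \Pi_{kk}\le\tau\quad(k\in W).$$
Choose $a\in C$. It has an outgoing edge because $|C|\ge2$. Every node of $W$ has a path to $a$ inside $W$, and every node of $B$ has an edge into $W$. So $S$ has a spanning tree directed towards $a$ in which all successors belong to $W$.

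*Step 3: choice of magnitudes.* Define a nonnegative matrix indexed by $S$:
$$M_{jk}=\gamma^{-1}\,[\,k\neq a,\ j=s(k)\,]+\lambda\,\Pi_{jk}^2\,[\,k\in W\,],$$
where the brackets denote indicators. Since $\sum_j\Pi_{jk}^2=\Pi_{kk}$, every column sum is at most $1/\gamma+\lambda\tau<1$. Hence $\sum_{n\ge0}M^n$ converges. Applying this sum to the all-ones column gives a positive column $u$ with $u\ge Mu$. The numbers $b_j=\sqrt{u_j}$ satisfy
$$b_k\le\sqrt\gamma\,b_{s(k)}\quad(k\neq a),\qquad \lambda\sum_{k\in W}\Pi_{jk}^2b_k^2\le b_j^2\quad(j\in S). \tag{4}$$

*Step 4: choice of signs.* Let $\xi_k=\pm b_k$ with independent uniform signs for $k\in W$, and let $\xi_k=0$ for $k\in B$. By Hoeffding's inequality and (4),
$$\Pr\big(|(\xi\Pi)_j|>\epsilon b_j\big)\le2e^{-\epsilon^2\lambda/2}=\frac1{2L}.$$
So there is a choice of signs for which $|(\xi\Pi)_j|\le\epsilon b_j$ for all $j\in S$.

Put $y=\xi-\xi\Pi$, extended by zero outside $S$. Then $yR=0$, because $\Pi R_S=R_S$. Moreover $|y_j|\le(1+\epsilon)b_j$ on $S$, and $|y_j|\ge(1-\epsilon)b_j>0$ on $W$. All successors lie in $W$, so
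$$|y_j|\le\frac{1+\epsilon}{1-\epsilon}\sqrt\gamma\;|y_{s(j)}|=\gamma\,|y_{s(j)}| .$$
This proves (3). ∎

### E Proof of Theorem 2

**Upper bounds.** Apply Proposition 1 to $\mathcal D_0$, with $\Delta$ the largest in-degree of $\mathcal D$. Suppose that $G\neq G'$ give the same $T$. Let $x$ be a nonzero row of $G'-G$, multiplied by a power of $z$ so that $x^\infty$ is finite and nonzero. By (1),
$$x^\infty(I-G^\infty)^{-1}R=0 .$$
Since $x^\infty$ has at most $\Delta$ nonzero entries, this contradicts Proposition 1.

**Lower bounds.** If $K<\Delta$, there are a node $i$ and a constant $x\ne0$, supported on $P_i$, with $xR=0$. Then $G=0$ and $G'=z^{-1}\mathbf 1_i^Tx$ give the same $T$. This is the row count of Weerts et al. (2018).

The remaining bounds are trivial if $\mathrm{cr}(\mathcal D_0)=0$. Otherwise, suppose that $K$ violates one of them, and apply Proposition 2 to $\mathcal D_0$. Let $a\to i$ be an edge, and put
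$$G=A,\qquad G'=A+\eta z^{-1}\mathbf 1_i^T\mathbf 1_a .$$
Both have feedthrough $A$, and $(I-G')^{-1}$ is stable for small $\eta>0$. So both belong to $\mathcal M_\gamma$. Row $a$ of $T$ is zero, and (1) gives $T'=T$.

For (c), take a minimal realization $R(z)=D_R+C_R(zI-A_R)^{-1}B_R$. Apply Proposition 2 to the $L\times(K+\nu)$ matrix $[\,D_R\ \ C_R\,]$. Then $\mathbf 1_a(I-A)^{-1}R(z)$ vanishes identically, and the same pair $G,G'$ applies. ∎

### F Proof of Theorem 3

(a) Take $R$ from Proposition 1, applied to $\mathcal D$. By compactness there is a $\mu>0$ such that $\|xT(e^{i\omega})\|\ge\mu\|x\|$ for all $G\in\mathcal N_\gamma$, all $\omega$, and all $x$ with at most $\Delta$ nonzero entries. Apply this to each row of (1), and use $\|I-G'\|_\infty\le1+L\gamma$. The claim follows with $C=\sqrt L\,(1+L\gamma)/\mu$.

(b) Apply Proposition 2 to $\mathcal D$ and the real matrix $R(1)$. Let $a\to i$ be an edge, and put
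$$G=z^{-1}A,\qquad G_n=G+\eta f_n\mathbf 1_i^T\mathbf 1_a,\qquad f_n=\frac1n\sum_{t=1}^nz^{-t}.$$
On $|z|\ge1$ we have $|f_n|\le1$, and every principal minor of $I-G$ equals one. The principal minors of $I-G_n$ are therefore $1+O(\eta)$, uniformly in $z$ and $n$. Also $A_{ia}=0$, since $a$ is the root of the tree. For a fixed small $\eta>0$, all $G_n$ belong to $\mathcal N_\gamma$, and the inverses $(I-G_n)^{-1}$ are uniformly bounded.

Row $a$ of $T$ is stable and vanishes at $z=1$. It therefore equals $(1-z^{-1})Q(z)$ with $Q$ stable. On the unit circle, $|f_n(1-z^{-1})|\le2/n$. By (1), $\|T_n-T\|_\infty=O(1/n)$, whereas $\|G_n-G\|_\infty=\eta$.

The construction in Appendix A with $F=[\,I_p\ \ 0\,]^T$ gives all these models the same $\Phi$. ∎

### G Proof of Proposition 3

Choose distinct real numbers $z_1,\dots,z_L>1$. By Lagrange interpolation in $z^{-1}$, there is a filter $R$ with $L$ taps such that the columns of $R(z_i)$ include the unit vectors of $Q_i$, for every $i$.

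Suppose that $xT=0$ for some rational $x\neq0$ supported on $P_i$. After multiplication by a power of $z-z_i$, we may assume that $x(z_i)$ is finite and nonzero. By stability, $y=x(z_i)(I-G(z_i))^{-1}$ is defined. It satisfies $yR(z_i)=0$, so it vanishes on $Q_i$. For $j\in P_i$ this gives
$$x_j(z_i)=y_j-\sum_{k:\,j\to k}y_kG_{kj}(z_i)=0,$$
which is a contradiction. The result follows from (1) and Lemma 1. ∎

### H Proof of Proposition 4

In a cascade, every choice of stable modules is admissible, and each row of $G$ has at most one module. By (1), identifiability fails exactly when $yR=0$ for $y=\mathbf 1_j(I-G)^{-1}$, for some $G$ and some $j\le5$. Here $y_j=1$, $y_k=0$ for $k>j$, and $y_k=y_{k+1}G_{k+1,k}$ for $k<j$.

The case $j=1$ is excluded because $n_1\ne0$. If $2\le j\le4$, then $y_5=0$. This gives in turn $y_2=0$, $y_1=0$ and $y_3=y_4=0$, contradicting $y_j=1$.

For $j=5$, the first equation reads $G_{54}G_{43}G_{32}=1$. Hence $y_4$ and $y_3$ are units. With $c=y_1$, the other two equations read $y_4=d_1+n_1c$ and $y_3=d_2+n_2c$.

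Conversely, suppose that $c$ is stable and that $u_k=d_k+n_kc$ is a unit for $k=1,2$. The modules
$$G_{54}=u_1,\qquad G_{43}=u_2/u_1,\qquad G_{32}=1/u_2,\qquad G_{21}=c$$
are stable and give $yR=0$ for $j=5$. ∎
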